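\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\PNS}{\mathrm{PNS}}
\newcommand{\PN}{\mathrm{PN}}
\newcommand{\PS}{\mathrm{PS}}
\newcommand{\eps}{\varepsilon}

\title{Counterfactual Bounds Are Inapproximable\\ Even on Markov Chains of Fixed Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose we are given a causal model over discrete variables and observational data. We ask how well the bounds on a partially identifiable query can be approximated in polynomial time. Zaffalon et al.\ proved that exact computation is NP-hard on polytrees with suitably chosen structural equations. We show that no non-trivial approximation is possible, even on a chain $X\to\cdots\to Y$ of fixed length with no confounding, no restriction on the equations and strictly positive data. For every $\eps>0$ there is such a chain on which it is NP-hard to tell whether the data determine the joint law of the two potential outcomes up to $\eps$, or allow, up to $\eps$, every law with the given marginals. Hence neither bound on the probability of necessity can be approximated within $1/2-\eps$, unless $\mathrm{P}=\mathrm{NP}$. For the upper bound on Markovian polytrees with a non-negative average effect, we prove that the best approximation ratio is $2^{\Theta(\ell)}$, where $\ell$ is the distance from cause to effect. We also determine the exact complexity of the interventional problem studied by Zaffalon et al.: it is complete for the existential theory of the reals, even if the interval is promised to be $[0,0]$ or $[0,1]$.
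\end{abstract}

\section{Introduction}\label{sec:intro}
Whether an outcome would have occurred without a treatment is a basic question in medicine and law, and data seldom settle it. Structural causal models \citep{pearl2009} make the remaining uncertainty precise. Many models reproduce the same observations, and the values they give to a counterfactual query span an interval.

\citet[Theorem~3]{zaffalon2024} proved that computing such intervals is NP-hard for single-variable interventional queries on polytrees. This led them to an approximate method based on expectation maximisation. Their theorem does not exclude good approximations. It also relies on structural equations designed for the reduction, whereas in applications, including theirs, the equations are typically unknown and left unrestricted. Finally, as we explain in Section~\ref{sec:int}, the hardness can only arise from an intervention at a value of probability zero.

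Our main result, Theorem~\ref{th:main}, removes these three limitations together. The graph is a directed path of fixed length, the equations are unrestricted, and every configuration has positive probability. Compatible models always exist and are easy to produce. Yet it is NP-hard to distinguish data that essentially identify a counterfactual from data that leave it essentially unconstrained. Theorems~\ref{th:rate} and~\ref{th:approx} quantify how the difficulty grows with the length of the path. Theorem~\ref{th:int} raises the original NP-hardness, in its original setting, to $\ER$-completeness with the largest possible gap.

Earlier work on bounds is mostly algorithmic. \citet{balke1997} use linear programming, and \citet{zhang2022} and \citet{duarte2024} use polynomial programming. \citet{bellot2026} gives a criterion for one linear program to suffice. \citet{tian2000} bound the probabilities of causation from the law of treatment and outcome alone, and \citet{mueller2022} show that mediators can tighten these bounds. The work closest to our setting is that of \citet{dawid2024}, who obtain closed formulae for chains of Boolean mediators. \citet{zhou2026} give a backward recursion on chains when the query conditions on a complete factual record. In our queries the mediators are multi-valued and are summed out.

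On the complexity side, the proof of \citet{zaffalon2024} adapts a result of \citet{rocha2002} on credal networks. The approximability of those networks is studied by \citet{maua2012,maua2014}. There the reduction is free to choose the local sets of distributions, while here they are dictated by the data. Amplifying a gap by joining copies of a network in series goes back at least to \citet{park2004}. Satisfiability of polynomial constraints on causal probabilities is $\ER$-complete \citep{mosse2024}; see \citet{blaser2025} and \citet{ganian2025} for refinements. Those problems take arbitrary formulae as input, rather than a dataset. We are not aware of an earlier inapproximability result for causal bounds on polytrees.

Section~\ref{sec:back} fixes the notation. Section~\ref{sec:int} deals with interventions, Section~\ref{sec:main} contains the main result, and Section~\ref{sec:rate} studies the role of the length. Section~\ref{sec:conc} concludes. The proofs are in Appendix~\ref{app:proofs}.

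\section{Background}\label{sec:back}
We recall causal models (Section~\ref{sec:scm}), specialise them to chains (Section~\ref{sec:chains}), and state the complexity results we use (Section~\ref{sec:compl}).

\subsection{Structural Causal Models}\label{sec:scm}
Each variable $V$ has a finite domain $\Omega_V$. We write PMF for probability mass function and CPT for conditional probability table. Distances between PMFs are in total variation.

A \emph{partially specified structural causal model} (PSCM) has one structural equation (SE) for each endogenous variable, giving it as a function of its parents in an acyclic graph. The exogenous variables are the roots of the graph. Assigning them independent PMFs gives a \emph{fully specified} model (FSCM). The model is \emph{Markovian} if each endogenous variable has its own exogenous parent and no other. It is a \emph{polytree} if the graph, exogenous nodes included, has no undirected cycle.

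Following \citet{zaffalon2024}, a dataset of endogenous observations is summarised by the maximum-likelihood PMF $P$ within the factorisation implied by the graph. An FSCM is \emph{compatible} if its endogenous marginal is $P$. Equivalently, it attains that maximum likelihood (their Theorem~1); we use this as the definition should empty cells leave $P$ undetermined. The \emph{bounds} on a query are its minimum and maximum over the compatible FSCMs, and they delimit its \emph{interval}.

When the SEs of a Markovian model are unknown, one uses the \emph{canonical} specification. The exogenous parent of $V$ then ranges over all maps from the states of the endogenous parents to $\Omega_V$. Canonical SEs are determined by the graph and are not written out: the input consists of the graph and the CPTs of $P$.

\subsection{Chains and Counterfactuals}\label{sec:chains}
A \emph{chain of length $\ell$} is a canonical Markovian model on
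\[
X=V_0\to V_1\to\cdots\to V_\ell=Y,
\]
with $X$ Boolean and uniform, and with rational CPTs $K_i(v,\cdot)=P(V_i\mid V_{i-1}=v)$. It is \emph{positive} if all CPT entries are positive. A \emph{realisation} of the chain is a sequence of independent random maps $F_i:\Omega_{V_{i-1}}\to\Omega_{V_i}$ such that
\begin{equation}\label{eq:rows}
F_i(v)\sim K_i(v,\cdot)\qquad\text{for every }v\in\Omega_{V_{i-1}}.
\end{equation}
The compatible FSCMs of a positive chain are exactly its realisations \citep[Theorem~2]{zaffalon2024}. The potential outcomes are $Y_x:=F_\ell\circ\cdots\circ F_1(x)$, for $x=0,1$. We call the sequence of states visited from $x$ the \emph{run} from $x$.

For Boolean $Y$, put $p_x:=P(Y=1\mid X=x)$ and $D:=P(Y_0\neq Y_1)$. Since $X$ is independent of $(Y_0,Y_1)$, the probabilities of necessity and sufficiency, of necessity, and of sufficiency are
\begin{equation}\label{eq:pns}
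\PNS=P(Y_1=1,Y_0=0)=\frac{D+p_1-p_0}{2},\qquad
\PN=\frac{\PNS}{p_1},\qquad \PS=\frac{\PNS}{1-p_0}.
\end{equation}
If the mediators are ignored, $(Y_0,Y_1)$ can be any \emph{coupling} of its two marginals, that is, any joint PMF with those marginals. This gives the bounds of \citet{tian2000}:
\begin{equation}\label{eq:tp}
\max\{0,p_1-p_0\}\leq\PNS\leq\min\{p_1,1-p_0\}.
\end{equation}

\subsection{Two Hard Problems}\label{sec:compl}
An instance of \emph{2-2 set splitting} is a list of $m$ four-element sets, called clauses, with union $G$. For $S\subseteq G$ and a clause $c$, let
\[
z_c(S):=\frac{|S\cap c|}{4}-\frac12 .
\]
The instance is \emph{splittable} if some $S$ has $z_c(S)=0$ for all $c$. \citet{guruswami2004} proves that it is NP-hard to distinguish splittable instances from those in which every $S$ has $z_c(S)\neq0$ for at least a fixed positive fraction of the clauses. A non-zero $|z_c(S)|$ is at least $1/4$. So there is a constant $\eta\in(0,1/2]$ such that it is NP-hard to distinguish splittable instances from \emph{far} ones, defined by
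\begin{equation}\label{eq:far}
\frac1m\sum_c|z_c(S)|\geq\eta\qquad\text{for every }S\subseteq G.
\end{equation}
We denote the uniform PMF on the clause $c$ by $u_c$.

The class $\ER$ consists of the problems that reduce in polynomial time to the real solvability of polynomial systems. It contains NP. A problem belongs to it if a real-valued certificate can be verified with polynomially many arithmetic operations and comparisons \citep{erickson2020}. The following problem, ETR-INV, is $\ER$-complete \citep{abrahamsen2022}: decide whether equations of the forms $x_j=1$, $x_j+x_k=x_l$ and $x_jx_k=1$ have a common solution in $[1/2,2]^n$.

\section{Interventional Queries on Polytrees}\label{sec:int}
We begin with the problem of \citet[Theorem~3]{zaffalon2024}. The input is a polytree-shaped PSCM with its SEs given as tables, a dataset, and a query $P(y\mid\mathrm{do}(x))$ on single variables.

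\begin{theorem}\label{th:int}
Deciding whether the query reaches a given rational threshold in some compatible FSCM is $\ER$-complete. Hardness holds on one fixed polytree with three endogenous variables, even if a compatible FSCM is supplied and the interval is promised to be $[0,0]$ or $[0,1]$.
\end{theorem}

This settles the complexity of that problem. Its hard instances are, however, necessarily degenerate. If $Y$ is not a descendant of $X$, then $P(y\mid\mathrm{do}(x))=P(y)$. If it is, the directed path is the only path between them in a polytree. There is then no back-door path, and $P(y\mid\mathrm{do}(x))=P(y\mid x)$ whenever $P(x)>0$. Any hardness of these bounds on compatible data must therefore use a treatment value that is never observed. For hardness with positive data we turn to counterfactuals.

\section{Counterfactual Queries on Chains}\label{sec:main}
We first state the main result (Section~\ref{sec:gap}) and then draw its consequences for algorithms (Section~\ref{sec:algo}).

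\subsection{Identified or Unconstrained}\label{sec:gap}
A small example shows how much mediators can matter.

\begin{example}\label{ex:delay}
Consider two chains $X\to W\to Y$, both with $p_0=p_1=1/2$. In the first, $W$ copies $X$ and $Y$ is a fair coin given $W$. Both outcomes are decided by the map $F_2$, so they can be coupled in any way and $\PNS$ ranges over $[0,1/2]$.

In the second, $X=1$ makes $W$ a fair coin, which $Y$ copies, while $X=0$ sends $W$ to a third state, given which $Y$ is a fair coin. Now $Y_1$ is decided by $F_1$ and $Y_0$ by $F_2$. They are independent in every realisation, so $\PNS=1/4$.
\end{example}

On longer chains it is NP-hard to tell these two situations apart.

\begin{theorem}\label{th:main}
Let $Q_0$ and $Q_1$ be rational PMFs on a finite set $\Omega_Y$, and let $\eps>0$. There is a length $\ell$ such that, for positive chains of length $\ell$, it is NP-hard to distinguish the following cases.
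\begin{enumerate}
\item[(i)] Every coupling of $Q_0$ and $Q_1$ is within $\eps$ of the law of $(Y_0,Y_1)$ in some compatible FSCM.
\item[(ii)] In every compatible FSCM, the law of $(Y_0,Y_1)$ is within $\eps$ of the product $Q_0\otimes Q_1$.
\end{enumerate}
\end{theorem}

In case (i) the mediators add essentially nothing to Equation~\eqref{eq:tp}. In case (ii) they essentially identify the probability of every event concerning $(Y_0,Y_1)$. For the probability of necessity, the identified value can be placed anywhere.

\begin{corollary}\label{cor:pn}
For every $r\in[0,1]$ and $\eps>0$ there is a length $\ell$ such that, for positive chains of length $\ell$ with Boolean $Y$, it is NP-hard to distinguish whether the interval of $\PN$ contains $[\eps,1-\eps]$ or is contained in $[r-\eps,r+\eps]$.
\end{corollary}

The proof of Theorem~\ref{th:main} has three stages. First we build a short chain whose smallest value of $D$ is larger, by a constant factor, for far instances than for splittable ones. Joining copies in series makes the factor large, but makes both values small. Next we repeat the experiment many times and record the results. The two records can then be made almost surely equal for a splittable instance, and are almost surely different for a far one, up to a small error. Finally the record determines the step at which $Y$ is drawn, as in Example~\ref{ex:delay}.

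\subsection{Consequences for Approximate Inference}\label{sec:algo}
An algorithm is \emph{inner} if it always returns a subinterval of the true interval, and \emph{outer} if it always returns an interval containing it. The next statement uses Corollary~\ref{cor:pn} and Theorem~\ref{th:rate} below.

\begin{corollary}\label{cor:algo}
Assume $\mathrm{P}\neq\mathrm{NP}$ and let $0<\eps<1/2$. Each of the following holds for $\PN$ on positive chains of some fixed length.
\begin{enumerate}
\item[(a)] No polynomial-time algorithm computes the lower bound within $1/2-\eps$.
\item[(b)] No polynomial-time algorithm computes the upper bound within $1/2-\eps$.
\item[(c)] Every polynomial-time inner algorithm returns a subset of $[0,\eps]$ on some input whose interval is $[0,1]$.
\item[(d)] Every polynomial-time outer algorithm returns all of $[0,1]$ on some input whose interval is contained in $[0,\eps]$.
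\end{enumerate}
\end{corollary}

The constant $1/2$ is optimal, since answering $1/2$ achieves it. Bounded-error randomised algorithms are excluded in the same way unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In particular, no polynomial-time scheme that samples compatible models, by expectation maximisation or otherwise, can be guaranteed to cover a fixed fraction of the interval. This does not contradict the credible intervals of \citet{zaffalon2024}, which assume a beta law for the sampled values.

The hardness does not come from numerical precision. In our chains of fixed length, the CPT entries have a common denominator polynomial in $m$. Hence $P$ is exactly the empirical PMF of a dataset of polynomial size. The gaps also survive perturbations of the data of small constant size, by the following lemma.

\begin{lemma}\label{lem:stable}
Let two chains of length $\ell$ have the same domains, and let corresponding rows of their CPTs be within $\delta$ of each other. For every realisation of one there is a realisation of the other such that the two laws of $(Y_0,Y_1)$ are within $2\ell\delta$.
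\end{lemma}

What does grow with the instance is the cardinality of the mediators. This is to be expected: for credal networks of bounded treewidth and bounded cardinality, \citet{maua2012} give a fully polynomial-time approximation scheme.

\section{The Role of the Length}\label{sec:rate}
The length in Theorem~\ref{th:main} is a large function of $\eps$. For the upper bound, a different construction gives a constant gap with only two mediators, and an exponential gap in general.

\begin{theorem}\label{th:rate}
Let $\kappa:=1-\eta/7$. For every $\ell\geq3$, on positive chains of length $\ell$ with $p_0=p_1=1/2$, it is NP-hard to distinguish whether the interval of $\PN$ equals $[0,1]$ or is contained in $[0,\kappa^{\lfloor\ell/3\rfloor}]$. If the length is part of the input, the latter interval can be replaced by $[0,2^{-N^{1-\gamma}}]$, where $N$ is the input size and $\gamma>0$ is any constant. The same holds for $\PS$ and for $2\,\PNS$.
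\end{theorem}

The exponential dependence on $\ell$ is the right one, on all Markovian polytrees. Call \emph{independent} the compatible FSCM in which the responses of each variable to the different configurations of its parents are mutually independent. This is the model used by \citet{galhotra2024}. Let $\PNS^\circ$ be its value of $\PNS$.

\begin{theorem}\label{th:approx}
Consider a canonical Markovian polytree with positive CPTs. Let $X$ and $Y$ be Boolean variables joined by a directed path of $\ell$ arcs, with $p_1\geq p_0$. Then $\PNS^\circ$ can be computed in polynomial time, and
\[
\PNS^\circ\ \leq\ \max\PNS\ \leq\ 2^{\ell}\,\PNS^\circ,
\]
where the maximum is over the compatible FSCMs. The same holds for $\PN$ and $\PS$.
\end{theorem}

Thus, unless $\mathrm{P}=\mathrm{NP}$, the best polynomial-time approximation ratio for the upper bound in this class is $2^{\Theta(\ell)}$. Within the class, a path of length $\Theta(\log(1/\eps))$ is both necessary and sufficient to make $[0,1]$ hard to distinguish from a subset of $[0,\eps]$.

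\section{Conclusions}\label{sec:conc}
The NP-hardness of exact causal bounds on polytrees extends to every non-trivial additive approximation. It does so on a directed path of fixed length, with positive data and without assumptions on the mechanisms. General accuracy guarantees for counterfactual algorithms therefore need further restrictions, such as small domains or a short distance from cause to effect. A simple topology is not enough.

We leave three questions open. The first is the base of the exponential between Theorems~\ref{th:rate} and~\ref{th:approx}. The second is whether a ratio depending only on $\ell$ is achievable when $p_1<p_0$. The third is the shortest length at which the lower bound becomes hard to approximate within $1/2-\eps$.

\appendix
\section{Proofs}\label{app:proofs}
We give the proofs in the order in which they are needed, with two auxiliary lemmas. We write $[\,\cdot\,]$ for the indicator of a statement.

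\paragraph{Proof of Theorem~\ref{th:int}}
For membership, take the exogenous PMFs as a real certificate. On a polytree, message passing evaluates the query and the probability of each record with polynomially many arithmetic operations. The maximum likelihood is a product of ratios of counts. So both compatibility and the threshold can be verified.

For hardness, take an ETR-INV instance. For each variable $x$ add a new variable $x'$ and the equation $xx'=1$. Solvability in $[1/2,2]$ is unchanged, and it is now equivalent to solvability in $[0,2]$. Let $n$ be the resulting number of variables, and put $h:=1/(2n)$ and $\Gamma:=\{-n,\ldots,n\}$. For PMFs $p,q$ on $\Gamma$, prescribe the following probabilities under $p\otimes q$.
\begin{center}
\begin{tabular}{lll}
\toprule
For each & Event & Probability\\
\midrule
$j=1,\ldots,n$ & $\{j,-j\}\times\Gamma$ & $h$\\
$j=1,\ldots,n$ & $\Gamma\times\{j,-j\}$ & $h$\\
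$j=1,\ldots,n$ & $\{(j,0),(0,-j)\}$ & $h/2$\\
equation $x_j=1$ & $\{j\}\times\Gamma$ & $h/2$\\
equation $x_j+x_k=x_l$ & $\{(j,0),(0,k),(-l,0)\}$ & $h/2$\\
equation $x_jx_k=1$ & $\{(j,k)\}$ & $h^2/4$\\
\bottomrule
\end{tabular}
\end{center}
The first two rows give $p(0)=q(0)=1/2$, and the third then gives $p=q$. Put $x_j:=2p(j)/h$. Under the first three rows, $(x_1,\ldots,x_n)$ ranges over $[0,2]^n$, and each of the remaining rows is equivalent to its equation. Hence the prescriptions can be met if and only if the instance is solvable. List them as $(E_e,c_e)$ for $e=1,\ldots,s$. Each $c_e$ lies in $(0,1)$ and is a multiple of $1/L$, where $L:=16n^2$.

The PSCM has the arcs
\[
U_X\to X\to Y\leftarrow U_1\to V\leftarrow U_2,\qquad U_Y\to Y,\qquad U_3\to V.
\]
The variables $U_X$ and $U_Y$ are Boolean, and $U_3$ ranges over $\{1,\ldots,s\}$. The domain of $U_1$ is $\Gamma$ plus extra states $g_1,\ldots,g_L$. That of $U_2$ is $\Gamma$ plus one extra state $\star$. The SEs are $X:=U_X$, $Y:=U_Y\oplus(X\cdot[U_1\in\Gamma])$, and
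\[
V:=\begin{cases}
(U_3,[(U_1,U_2)\in E_{U_3}]) & \text{if }U_1,U_2\in\Gamma,\\
(U_3,[i\leq Lc_{U_3}]) & \text{if }U_1=g_i\text{ and }U_2=\star,\\
\bot & \text{otherwise.}
\end{cases}
\]
They are jointly surjective, as \citet{zaffalon2024} require. For each $e$, the dataset has $Lc_e$ records with $V=(e,1)$ and $L(1-c_e)$ records with $V=(e,0)$. All records have $X=Y=0$.

The empirical PMF is reproduced by taking $U_X=U_Y=0$, $U_2=\star$, $U_3$ uniform, and $U_1$ uniform on its extra states. So it equals $P$, and this FSCM is compatible. It gives $P(Y=1\mid\mathrm{do}(X=1))=0$.

In any compatible FSCM, $U_Y=0$ almost surely and $U_3$ is uniform. The query therefore equals $a:=P(U_1\in\Gamma)$. With $b:=P(U_2\in\Gamma)$, we have $0=P(V=\bot)=a(1-b)+(1-a)b$, so $a=b\in\{0,1\}$. A compatible FSCM with $a=b=1$ exists exactly when the prescriptions can be met. The interval is thus $[0,1]$ for a solvable instance and $[0,0]$ otherwise. \qed

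\paragraph{Proof of Lemma~\ref{lem:stable}}
Let $(F_i)$ realise the first chain. For each $i$ and $v$, take a maximal coupling of the two rows indexed by $v$. Draw $\tilde F_i(v)$ from its conditional law given $F_i(v)$, using fresh randomness. Then $(\tilde F_i)$ realises the second chain, the pairs $(F_i,\tilde F_i)$ are independent, and $P(\tilde F_i(v)\neq F_i(v))\leq\delta$. The state in which a run enters step $i$ is independent of $(F_i,\tilde F_i)$. So the two versions of the run from $x$ first separate at step $i$ with probability at most $\delta$. Summing over $i$ and $x$ gives the claim. \qed

\medskip
The proof of Theorem~\ref{th:main} uses two more notions. Until its last step, CPTs may contain zeros, and realisations are always understood as in Equation~\eqref{eq:rows}.

A \emph{paired realisation} is a sequence of independent pairs $(F_i,F_i')$ in which both $F_i$ and $F_i'$ satisfy Equation~\eqref{eq:rows}. The dependence within a pair is arbitrary. One run uses the maps $F_i$ and the other uses the maps $F_i'$.

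A \emph{delay} is a sequence of $k$ steps of the following form. Each input state $v$ has a deadline in $\{1,\ldots,k\}$ and a PMF on a separate set of outputs. The state remains $v$ before its deadline. At that step it moves to an output drawn from its PMF, and it stays there afterwards. The domain after step $i$ consists of the outputs and of the inputs with deadline greater than $i$. In any realisation, paired or not, \emph{inputs with different deadlines produce independent outputs}, because the outputs are functions of the maps of different steps. This sensitivity to timing is familiar from adapted optimal transport \citep{backhoff2020}.

The next construction also uses a known obstruction: the uniform PMFs on $\{1,2\}$, $\{2,3\}$ and $\{3,1\}$ have no joint coupling that is maximal for every pair \citep[see][]{angel2019}.

\begin{lemma}\label{lem:lower}
Let $\alpha:=3/40$ and $\beta:=(3+2\eta)/40$. From a set-splitting instance one can build in polynomial time a chain $B$ of length $11$, with Boolean output, such that:
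\begin{enumerate}
\item[(a)] if the instance is splittable, some realisation has $D=\alpha$;
\item[(b)] if the instance is far, then in every paired realisation two runs from different inputs have different outputs with probability at least $\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The chain starts with $X\to C\to W\to Z$. The domain of $W$ consists of $G$, five further states $a_0,\ldots,a_4$, and five tags $\tau_0,\ldots,\tau_4$. The domain of $Z$ consists of the tags and the labels $1,2,3$.

Each state of $C$ has a side, a kind, and a PMF $\nu$ on $\Omega_W$. The table lists $\nu$, with a state standing for its point mass. Every cell contains one state of $C$, except the top left one, which contains one for each clause.
\begin{center}
\begin{tabular}{lccccc}
\toprule
 & kind 0 & kind 1 & kind 2 & kind 3 & kind 4\\
\midrule
side 0 & $u_c$ & $a_1$ & $a_1$ & $a_3$ & $a_3$\\
side 1 & uniform on $\{a_0,a_4\}$ & $a_0$ & $a_2$ & $a_2$ & $a_4$\\
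\bottomrule
\end{tabular}
\end{center}
Thus kind $j\geq1$ pairs $a_{j-1}$ with $a_j$. The steps are as follows.
\begin{enumerate}
\item From $X=x$, choose a kind uniformly, and then a uniform state of that kind on side $x$.
\item From a state of kind $j$, move to $\tau_j$ with probability $1/2$, and otherwise draw from $\nu$.
\item Tags stay where they are. Every other state of $W$ moves to its first or its second label, with probability $1/2$ each. The ordered pair of labels is $(2,3)$ for $a_1$, $(3,1)$ for $a_2$, and $(1,2)$ for $a_0,a_3,a_4$ and all elements of $G$.
\end{enumerate}
A delay of eight steps follows. It gives the eight states of $Z$ distinct deadlines, and each of them the uniform PMF on $\{0,1\}$.

(a) Let $S$ split every clause. The map $F_1$ chooses the same kind on both sides. The map $F_2$ uses one fair coin to decide whether all states move to their tags. If they do not, it uses a second fair coin for kind~0. On heads, the state of side 1 moves to $a_0$ and each clause $c$ to a uniform element of $c\cap S$. On tails, they move to $a_4$ and to a uniform element of $c\setminus S$. The map $F_3$, with probability $1/2$, gives the states in $S\cup\{a_0,a_2\}$ their first label and the other non-tag states their second. Otherwise it does the opposite. These maps satisfy Equation~\eqref{eq:rows}.

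The labels of $(a_0,\ldots,a_4)$ are $(1,3,3,2,2)$ or $(2,2,1,1,1)$. Elements of $S$ share the label of $a_0$, and the other elements of $G$ share that of $a_4$. So the two runs agree at $Z$ for kinds 0 and 4. For each of the kinds $1,2,3$ they disagree with probability $1/4$. Overall they disagree at $Z$ with probability $3/20$, and the delay halves this to $\alpha$.

(b) By symmetry, let the run from $0$ use the maps $F_i$ and the run from $1$ the maps $F_i'$. Define a random labelling $\zeta$ to be $F_3$ on $G\cup\{a_1,a_3\}$ and $F_3'$ on $\{a_0,a_2,a_4\}$. For a state $v$ of side 0, let $\hat v$ be the state of the same kind on side 1. Let $d(v)\leq1$ be the distance between the images under $\zeta$ of the PMFs $\nu$ of $v$ and $\hat v$.

Condition on $(F_3,F_3')$ and on the states $v,v'$ that the runs reach at $C$. This does not affect $(F_2,F_2')$. The runs disagree at $Z$ with probability at least the distance between their conditional laws at $Z$. That distance is $d(v)/2$ if $v'=\hat v$. Otherwise it is at least $1/2$, because the tags differ. In both cases it is at least $d(v)/2$. Since $v$ is independent of $\zeta$, averaging gives
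\begin{equation}\label{eq:cost}
P(\text{disagreement at }Z)\geq\frac1{10}\left(\sum_{j=1}^4P\bigl(\zeta(a_{j-1})\neq\zeta(a_j)\bigr)+\mathbb{E}\,\frac1m\sum_c d(c)\right).
\end{equation}

Let $\theta:=P(\zeta(a_0)=\zeta(a_4))$. Let $\sigma_j$ be $0$ if $a_j$ gets its first label and $1$ otherwise. Each $\sigma_j$ is a fair bit. For $j=1,2,3$, the labels of $a_{j-1}$ and $a_j$ agree exactly when $(\sigma_{j-1},\sigma_j)=(1,0)$. By fairness this has probability $P(\sigma_{j-1}\neq\sigma_j)/2$. So the first sum in Equation~\eqref{eq:cost} equals
\[
\frac32+\frac12\sum_{j=1}^3P(\sigma_{j-1}=\sigma_j)+P(\sigma_3\neq\sigma_4).
\]
If $\sigma_0=\sigma_4$, at least one of the four events in this expression occurs. The first sum is therefore at least $3/2+\theta/2$.

If instead $\zeta(a_0)\neq\zeta(a_4)$, the uniform PMF on $\{a_0,a_4\}$ has a uniform image on $\{1,2\}$. Then $d(c)=|z_c(S)|$ for $S:=\{w\in G:\zeta(w)=1\}$. By Equation~\eqref{eq:far}, the expectation in Equation~\eqref{eq:cost} is at least $(1-\theta)\eta$.

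As $\eta\leq1/2$, the runs disagree at $Z$ with probability at least $(3/2+\eta)/10$. When they do, the delay gives them independent fair outputs. The outputs thus differ with probability at least $(3/2+\eta)/20=\beta$.
\end{proof}

\paragraph{Proof of Theorem~\ref{th:main}}
We may assume that $\eps<1$ is rational. Splittable instances will give case (i), and far instances case (ii).

\emph{Series.} Let $B^t$ consist of $t$ copies of $B$, the output of each being the input of the next. In a realisation, runs that have met stay together. So for a splittable instance, independent copies of the realisation in Lemma~\ref{lem:lower}(a) give $D=\alpha^t$. For a far instance, apply Lemma~\ref{lem:lower}(b) to each copy conditionally on the earlier ones. In every paired realisation of $B^t$, different inputs then give different outputs with probability at least $\beta^t$.

Put $R:=\lfloor\eps/(2\alpha^t)\rfloor$. Since $\beta>\alpha$, we have $R\beta^t\to\infty$ as $t\to\infty$. Fix $t$, depending only on $\eps$, such that
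\begin{equation}\label{eq:R}
R\alpha^t\leq\eps/2\qquad\text{and}\qquad(1-\beta^t)^R\leq\eps/2 .
\end{equation}

\emph{Repetition.} The chain executes $B^t$ for $R$ rounds. A state in round $j$ is a triple $(x,w,v)$. Here $x\in\{0,1\}$ stores the treatment, the word $w\in\{0,1\}^{j-1}$ stores the earlier outputs, and $v$ is a state of $B^t$. A first deterministic step sends $x$ to $(x,\emptyset,x)$. Within a round, $x$ and $w$ stay fixed and $v$ moves according to the CPTs of $B^t$. After each round, a deterministic step sends $(x,w,v)$ to $(x,wv,x)$. Let $w_0,w_1\in\{0,1\}^R$ be the final words of the two runs.

For a splittable instance, act on $v$ in each round by an independent copy of the realisation above, ignoring $x$ and $w$. Then $P(w_0\neq w_1)\leq R\alpha^t\leq\eps/2$.

For a far instance, take any realisation and condition on all maps before round $j$. The runs enter that round in known states $(0,w,0)$ and $(1,w',1)$. Restrict the maps of the round to the states $(0,w,\cdot)$ and to the states $(1,w',\cdot)$. The two restrictions form a paired realisation of $B^t$, whose law is unaffected by the conditioning. So the $j$th letters differ with conditional probability at least $\beta^t$. By Equation~\eqref{eq:R}, $P(w_0=w_1)\leq\eps/2$.

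\emph{Outcome.} Number the words from $1$ to $2^R$. Append a delay with output set $\Omega_Y$, in which $(x,w,v)$ has the number of $w$ as its deadline and $Q_x$ as its PMF.

For a far instance, given any two distinct final words, the outcomes are independent with laws $Q_0$ and $Q_1$. So in every realisation the law of $(Y_0,Y_1)$ is within $\eps/2$ of $Q_0\otimes Q_1$.

For a splittable instance, let $\pi$ be any coupling of $Q_0$ and $Q_1$. At the deadline of each word $w$, draw $(y_0,y_1)$ from $\pi$ and send every state $(x,w,v)$ to $y_x$. This satisfies Equation~\eqref{eq:rows}. Given $w_0=w_1$, the outcomes have law $\pi$. So their unconditional law is within $\eps/2$ of $\pi$.

\emph{Positivity.} The total length $\ell$ depends only on $\eps$. Mix every row of every CPT with the uniform PMF, giving the latter the weight $\delta:=\eps/(4\ell)$. The resulting chain is positive. By Lemma~\ref{lem:stable}, applied in each direction, both conclusions hold for it with an additional error of at most $\eps/2$.

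For fixed $\eps,Q_0,Q_1$, all domains have size $O(m)$ and the entries have a common denominator polynomial in $m$. The reduction therefore takes polynomial time. \qed

\paragraph{Proof of Corollary~\ref{cor:pn}}
Choose a rational $q_0\in(0,1)$ with $|1-q_0-r|\leq\eps/2$, and put $q_1:=\min\{q_0,1-q_0\}$. Let $Q_x$ be the Boolean PMF with $Q_x(1)=q_x$. By Equation~\eqref{eq:tp}, whose ends are attained by couplings, $\PN=P(Y_0=0\mid Y_1=1)$ equals $0$ for one coupling of $Q_0,Q_1$ and $1$ for another. For their product it equals $1-q_0$. As $q_1>0$, $\PN$ is a continuous function of the joint law at these three points. Apply Theorem~\ref{th:main} with a sufficiently small error. \qed

\begin{lemma}\label{lem:upper}
From a set-splitting instance one can build in polynomial time a positive chain of length $3$, with $p_0=p_1=1/2$, such that some realisation has $D=0$ and:
\begin{enumerate}
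\item[(a)] if the instance is splittable, some realisation has $D=1$;
\item[(b)] if the instance is far, every realisation has $D\leq1-\eta/7$.
\end{enumerate}
\end{lemma}

\begin{proof}
The chain is $X\to C\to W\to Y$. The states of $C$ are the clauses and one more state $\star$, and $\Omega_W:=G$. For either value of $X$, the variable $C$ equals $\star$ with probability $1/2$ and each clause with probability $1/(2m)$. The rows of the CPT of $W$ are
\[
\mu_\star:=\frac1m\sum_c u_c,\qquad \mu_c:=\frac{u_c+\mu_\star}{2}.
\]
Given any value of $W$, the variable $Y$ is a fair coin. All entries are positive multiples of $1/(8m)$. Taking $F_1(0)=F_1(1)$ gives $D=0$.

(a) Let $S$ split every clause, so that $\mu_\star(S)=\mu_c(S)=1/2$ for all $c$. Let $F_1$ send a uniformly chosen input to $\star$ and the other input to a uniform clause. Let $F_2$ choose $T$ uniformly from $\{S,G\setminus S\}$. It then draws $F_2(\star)$ from $\mu_\star(\cdot\mid T)$ and each $F_2(c)$ from $\mu_c(\cdot\mid G\setminus T)$. Let $F_3$ be the indicator of $S$ or of $G\setminus S$, with probability $1/2$ each. Equation~\eqref{eq:rows} holds. The runs always reach opposite sides of $S$, so $D=1$.

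(b) Condition on $F_3$, which is the indicator of some $S\subseteq G$. Write $z_c:=z_c(S)$, and let a bar denote an average over clauses. Two events of probabilities $a$ and $b$ both occur or both fail with probability at least $|a+b-1|$. Hence $F_2(c)$ and $F_2(\star)$ lie on the same side of $S$ with probability at least
\[
g_c:=|\mu_c(S)+\mu_\star(S)-1|=\tfrac12\,|z_c+3\bar z|\leq1 .
\]
Averaging gives $\bar g\geq2|\bar z|$. Also $|z_c|\leq2g_c+3|\bar z|$. Equation~\eqref{eq:far} then gives $\eta\leq\frac72\,\bar g$.

Let $\rho$ be the probability that $F_1(0)=F_1(1)=\star$, and $\rho_c$ the probability that $\{F_1(0),F_1(1)\}=\{\star,c\}$. The rows of the first CPT imply $\rho_c\leq1/m$ and $2\rho+\sum_c\rho_c=1$. Therefore
\[
\bar g-\sum_c\rho_cg_c=\sum_c\Bigl(\frac1m-\rho_c\Bigr)g_c\leq2\rho .
\]
The conditional probability of $Y_0=Y_1$ is consequently at least
\[
\rho+\sum_c\rho_cg_c\ \geq\ \frac{\bar g}{2}\ \geq\ \frac{\eta}{7}.
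\]
Averaging over $F_3$ completes the proof.
\end{proof}

\paragraph{Proof of Theorem~\ref{th:rate}}
Join $t:=\lfloor\ell/3\rfloor$ copies of the chain of Lemma~\ref{lem:upper} in series. Append $\ell-3t$ Boolean steps with uniform rows; each can be realised by a uniformly random bijection. We have $p_0=p_1=1/2$, so $\PN=\PS=2\,\PNS=D$ by Equation~\eqref{eq:pns}.

Each copy, and each appended step, defines a random map from $\{0,1\}$ to itself, and these maps are independent. The outcomes differ exactly when all of them are bijections. By Lemma~\ref{lem:upper}, the minimum of $D$ is always $0$. Its maximum is $1$ for a splittable instance and at most $\kappa^t$ for a far one.

If the length may vary, let $s$ be the size of one copy and take $t:=s^k$, for a fixed integer $k>1/\gamma$. Then $N\leq s^{k+1+o(1)}$, so $N^{1-\gamma}=o(t)$. Hence $\kappa^t\leq2^{-N^{1-\gamma}}$ for all sufficiently large instances. \qed

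\paragraph{Proof of Corollary~\ref{cor:algo}}
An algorithm violating (a) or (b) would separate the two cases of Corollary~\ref{cor:pn}, taken with error $\eps/2$ and with $r=1$ or $r=0$, respectively. For (c) and (d), apply Theorem~\ref{th:rate} with $\kappa^{\lfloor\ell/3\rfloor}\leq\eps$. An inner algorithm violating (c) would return a point above $\eps$ exactly in the first case of that theorem. An outer algorithm violating (d) would return all of $[0,1]$ exactly in that case. \qed

\paragraph{Proof of Theorem~\ref{th:approx}}
Let $X=V_0\to\cdots\to V_\ell=Y$ be the path, and let $Z_i$ collect the endogenous parents of $V_i$ other than $V_{i-1}$. In a polytree, these side parents have pairwise disjoint sets of ancestors, none of which meets the path. So they are mutually independent, independent of $X$ and of the exogenous parents of the path, and unaffected by interventions on $X$. In particular, Equation~\eqref{eq:pns} remains valid. Their marginals are obtained from $P$ by message passing.

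In the independent FSCM, the pair of runs is a Markov chain. From $(v,v')$ with $v\neq v'$, it moves to $(w,w')$ with probability $\sum_zP(z)P(w\mid v,z)P(w'\mid v',z)$, where $z$ ranges over the values of $Z_i$. From $(v,v)$, it moves to $(w,w)$ with probability $\sum_zP(z)P(w\mid v,z)$. This computes $\PNS^\circ$, and the corresponding value $D^\circ$ of $D$, in polynomial time. The first inequality holds because this FSCM is compatible.

Now take any compatible FSCM, and replace the exogenous PMF of one variable $V_i$, $i\geq1$, by the independent one. Compatibility is preserved. We claim that the new value of $D$ is at least half the old one.

Condition on all other exogenous variables. This fixes the value $z$ of $Z_i$ and the states $v,v'$ of the two runs at $V_{i-1}$. It also fixes the set $S$ of states of $V_i$ that lead to $Y=1$. If $v=v'$, the outcomes agree in both models. Otherwise put $a:=P(V_i\in S\mid v,z)$, $b:=P(V_i\in S\mid v',z)$ and $\sigma:=a+b$. Before the replacement, the outcomes differ with probability at most $\min\{\sigma,2-\sigma\}$. After it, they differ with probability
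\[
\sigma-2ab\ \geq\ \frac{\sigma(2-\sigma)}{2}\ \geq\ \frac{\min\{\sigma,2-\sigma\}}{2}.
\]
This proves the claim.

After $\ell$ replacements, $D$ equals $D^\circ$, because the variables off the path enter only through the laws of the $Z_i$. So $D\leq2^\ell D^\circ$ in every compatible FSCM. As $p_1-p_0\geq0$, Equation~\eqref{eq:pns} gives $\PNS\leq2^\ell\,\PNS^\circ$. Dividing by $p_1$ or by $1-p_0$ gives the statements for $\PN$ and $\PS$. \qed

\end{document}
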